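\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,tabularx,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Substitution and Centering: Simpler Proofs of Lossless Lifting\\
and Small-Gap Convergence for MAP Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \textsc{ReMAP} method of Wang, Ying, Luo, and Yu minimizes the expected
energy of a Markov random field over logits written as a free vector plus a
network output. Its authors prove that this lifting is lossless, that its
finite critical points are saddles, and that gradient flow converges at rate
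$O(1/t)$ near a unique MAP assignment. We give simpler, self-contained proofs
of all three theorems at full strength. Losslessness holds because each of the
two objectives is obtained from the other by substitution; no second derivative
of the network is needed, even for the Hessian. The other two theorems follow
from the fact that the centered energy has mean zero. In particular, one line
replaces the coordinate-wise perturbation analysis behind the convergence rate.
For $n$ variables and MAP gap $\Gamma$, this raises the admissible initial gap
from at most $\Gamma/(4n)$ to the sharp threshold $\Gamma$, and improves the rate
constant on the original region at least ninefold.
\end{abstract}

\section{Introduction}

Let $E$ be a real function of $n$ variables, each with finitely many labels.
Minimizing $E$ is the maximum a posteriori (MAP) problem for the Markov random
field (MRF) with energy $E$. A common relaxation samples the variables
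independently from softmax distributions with logits $z$ and minimizes the
expected energy $\ell(z)$. \textsc{ReMAP}~\citep{remap} writes $z=u+\rho(v)$,
where $\rho(v)$ is the output of a graph neural network (GNN) with parameters
$v$, and optimizes $u$ and $v$ together.

The title result of \citet{remap}, their Theorem~4.5, says that this lifting
preserves the landscape of $\ell$. Their Theorem~4.9 identifies the critical
points as saddles, and their Theorem~4.11 gives the convergence guarantee. That
paper does not label any one of them as its main theorem, so we treat all three.

The original arguments about $\ell$ work with the marginals, one block at a time.
Much of the effort then goes into controlling how the other blocks affect a
given block. We instead regard the product distribution as a single softmax over
complete assignments. Once $\ell$ is below the second-best energy, exactly one
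assignment is better than average, and a comparison of signs replaces those
estimates.

The results are as follows.
\begin{itemize}[leftmargin=*]
\item We derive the equality of infima, critical points, local extrema, and
Hessian inertia from one pair of substitutions. The proof uses no preliminary
theorem on the relaxation and drops the assumption that $\rho$ is $C^2$. The
original proof is already short, so the saving here is modest.
\item We prove the saddle theorem by averaging a polynomial over a cube. This
removes the gauge quotient, the simplex tangent spaces, and the search for a
nonzero term of lowest order.
\item We prove the convergence theorem from the one-line inequality in
Eq.~\ref{eq:oneline}. This is the largest simplification, and it gives a larger
region and a better constant.
\end{itemize}

\textbf{Related work.} Appendix~\ref{app:related} credits the ideas that we use,
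notably those of \citet{levin} and \citet{mei2020,mei2023}, and compares the
proofs. We know of no proofs of the three theorems as stated other than the
original ones.

\section{Preliminaries}\label{sec:pre}

\textbf{Markov Random Field}.~~
Let $\X=\X_1\times\dots\times\X_n$ be a product of nonempty finite sets, let
$E:\X\to\R$ be arbitrary, and put $E_\star=\min_xE(x)$ and $D=\sum_i|\X_i|$. The
one-hot vector $e_x\in\{0,1\}^D$ of an assignment $x$ has a $1$ in position
$(i,b)$ exactly when $x_i=b$. With $d$ denoting Hamming distance,
\begin{equation}
\ip{e_x}{e_y}=n-d(x,y).
\label{eq:hamming}
\end{equation}
All norms without a subscript are Euclidean.

\textbf{Softmax Relaxation}.~~
Fix $\tau>0$. Logits $z=(z_i)_i\in\R^D$ define marginals
$p_i=\mathrm{softmax}(z_i/\tau)$, a product distribution, and a smooth objective:
\begin{equation}
Q_z(x)=\prod_ip_i(x_i)=\frac{\exp(\ip{z}{e_x}/\tau)}{\sum_y\exp(\ip{z}{e_y}/\tau)},
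\qquad
\ell(z)=\sum_xQ_z(x)E(x).
\label{eq:softmax}
\end{equation}
If $E=\sum_C\theta_C$ is given by factors of any order, summing out the variables
outside each factor gives
$\ell(z)=\sum_C\sum_{x_C}\theta_C(x_C)\prod_{i\in C}p_i(x_i)$. This is the
multilinear objective of \citet{remap}. The conditional cost $g_i(b)$ is the
mean of $E$ under $Q_z$ given $x_i=b$. \emph{Conditional-expectation rounding}
visits the variables in some order and gives each a label that minimizes the
mean of $E$, conditioned on that label and on the earlier choices.

\section{Methodology}\label{sec:method}

The proofs use two elementary descriptions, one of the lifting and one of the
objective.

\subsection{Residual lifting as a two-way substitution}

Let $\V\subseteq\R^m$ be nonempty and open, and let $\rho:\V\to\R^D$ be any $C^1$
map, with Jacobian $J_v$. On $\R^D\times\V$ define
\[
\pi(u,v)=u+\rho(v),\qquad L(u,v)=\ell(u+\rho(v)).
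\]
For fixed $v$, define the affine map $s_v(z)=(z-\rho(v),v)$. Then
\begin{equation}
L=\ell\circ\pi,\qquad \ell=L\circ s_v.
\label{eq:twoway}
\end{equation}
If $w=(u,v)$ and $z=\pi(w)$, then $s_v(z)=w$. With $q=\nabla\ell(z)$, the chain
rule gives
\begin{equation}
\nabla L(w)=D\pi(w)^\top q,\qquad D\pi(w)=[\,I\;\;J_v\,],\qquad
\|\nabla L(w)\|^2=\|q\|^2+\|J_v^\top q\|^2.
\label{eq:chain}
\end{equation}

\subsection{Centering the energy}

Fix $z$ and give each assignment a signed weight:
\begin{equation}
a(x)=Q_z(x)\bigl(E(x)-\ell(z)\bigr),\qquad\text{so that}\qquad\sum_xa(x)=0.
\label{eq:center}
\end{equation}
By Eq.~\ref{eq:softmax}, $Q_{z+h}(x)$ is proportional to
$Q_z(x)\exp(\ip{h}{e_x}/\tau)$. Hence
\begin{equation}
\ell(z+h)-\ell(z)=
\frac{\sum_xa(x)\exp(\ip{h}{e_x}/\tau)}{\sum_xQ_z(x)\exp(\ip{h}{e_x}/\tau)}.
\label{eq:shift}
\end{equation}
At $h=0$ the numerator is $0$ and the denominator is $1$. Differentiating there
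gives the familiar score-function formula~\citep{williams},
\begin{equation}
q=\frac1\tau\sum_xa(x)\,e_x.
\label{eq:grad}
\end{equation}

\section{Theory: Lossless Lifting, Saddles, and Convergence}\label{sec:theory}

Appendix~\ref{app:proofs} contains the proofs, in the order of the statements.
They invoke no result of \citet{remap}.

\paragraph{The lifting loses nothing.}

\begin{theorem}[Lossless lifting]\label{thm:lossless}
The map $T(u,v)=(u+\rho(v),v)$ is a $C^1$ diffeomorphism of $\R^D\times\V$. It
satisfies $T^{-1}(z,v)=(z-\rho(v),v)$ and $L(T^{-1}(z,v))=\ell(z)$. Moreover, for
$w=(u,v)$ and $z=\pi(w)$:
\begin{enumerate}[label=(\roman*),nosep]
\item $\inf L=\inf\ell=E_\star$;
\item each of the properties ``critical point'', ``local minimum'', and ``local
maximum'' holds for $L$ at $w$ exactly when it holds for $\ell$ at $z$;
\item $T$ maps $\{L\le r\}$ onto $\{\ell\le r\}\times\V$ for every $r\in\R$;
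\item if $w$ is critical, then $\nabla^2L(w)$ exists, has as many positive and as
many negative eigenvalues as $\nabla^2\ell(z)$, and has exactly $m$ more zero
eigenvalues.
\end{enumerate}
\end{theorem}

This is Theorem~4.5 of \citet{remap}, except that their part (iv) assumes
$\rho\in C^2$. The Hessian $\nabla^2L(w)$ means, as usual, the derivative of
$\nabla L$ at $w$.

\paragraph{Every critical point is a saddle.}

\begin{theorem}[Saddles]\label{thm:saddle}
Suppose $E$ is nonconstant. Then $\ell$ and $L$ take both larger and smaller
values arbitrarily close to every point, so neither has a local extremum. A
point $z$ is critical for $\ell$ if and only if each function $g_i$ is constant.
At a critical point of $\ell$ or $L$, the Hessian is either zero or has
eigenvalues of both signs.
\end{theorem}

Together with Theorem~\ref{thm:lossless}(iv), this is their Theorem~4.9.

\paragraph{Convergence below the second-best energy.}
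From now on $|\X|\ge2$ and $E$ has a unique minimizer $x^\star$. Put
\[
\Gamma=\min_{x\ne x^\star}E(x)-E_\star,\qquad \Delta=\ell(z)-E_\star.
\]
Both numbers are positive, the second because $Q_z$ has full support.

\begin{lemma}[The gap bounds the gradient]\label{lem:gap}
For every $z$, $Q_z(x^\star)\ge1-\Delta/\Gamma$. If $\Delta\le\Gamma$, then
\[
\|q\|\ge\frac{Q_z(x^\star)\,\Delta}{\tau\sqrt n}.
\]
\end{lemma}

Following \citet{remap}, we say that a trajectory has \emph{alignment}
$\beta\ge0$ if $\|J_v^\top q\|^2\ge\beta\|q\|^2$ at each of its points. Every
trajectory has alignment $0$.

\begin{theorem}[Gradient flow]\label{thm:flow}
Let $w(t)$ solve $\dot w=-\nabla L(w)$, with alignment $\beta$ and initial gap
$\Delta_0<\Gamma$. Set
\begin{equation}
c=\frac{(1+\beta)(1-\Delta_0/\Gamma)^2}{\tau^2n}.
\label{eq:c}
\end{equation}
Then $\Delta(t)$ is nonincreasing, and for all $t\ge0$ in the domain of the
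solution,
\[
\Delta(t)\le\frac{\Delta_0}{1+c\Delta_0t},\qquad
\|Q_{z(t)}-\delta_{x^\star}\|_{\mathrm{TV}}\le\frac{\Delta(t)}{\Gamma}.
\]
At each such time, conditional-expectation rounding in any order returns
$x^\star$.
\end{theorem}

Theorem~4.11 of \citet{remap} draws the same conclusions from
$\Delta_0\le\varepsilon_0$, with $(1+\beta)c_0$ in place of $c$, where
\[
\varepsilon_0=\min\Bigl\{\frac\Gamma2,\frac{\kappa\Gamma}{4nR_E}\Bigr\},\qquad
c_0=\frac{\kappa^2}{16\tau^2nR_E^2}.
\]
Here $\kappa=\min_{d(x,x^\star)=1}E(x)-E_\star$ and $R_E=\max_xE(x)-E_\star$.
Since $\kappa\le R_E$, their hypothesis gives
$\Delta_0\le\Gamma/(4n)\le\Gamma/4$, and so
\[
c\ge\frac{9(1+\beta)}{16\tau^2n}\ge9(1+\beta)c_0.
\]
Monotonicity keeps $\Delta(t)\le\varepsilon_0$. Thus Theorem~\ref{thm:flow}
contains their theorem. In the same way, the next result contains their
Corollary~4.12.

\begin{corollary}[Gradient descent]\label{cor:gd}
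Let $w_{k+1}=w_k-\eta\nabla L(w_k)$, with alignment $\beta$ and
$\Delta_0<\Gamma$. Assume that $\nabla L$ is defined and $H$-Lipschitz on each
segment $[w_k,w_{k+1}]$, and that $0<\eta\le1/H$. Then $\Delta_k$ is
nonincreasing and, with $c$ as in Eq.~\ref{eq:c},
\[
\Delta_k\le\frac{\Delta_0}{1+(\eta c/2)\Delta_0k}.
\]
At every iterate,
$\|Q_{z_k}-\delta_{x^\star}\|_{\mathrm{TV}}\le\Delta_k/\Gamma$ and
conditional-expectation rounding returns $x^\star$.
\end{corollary}

\section{Examples}\label{sec:examples}

Two binary instances show that the shorter argument wastes little. Neither is
needed for the proofs.

\textbf{The threshold.} Let $E(0,0)=0$, $E(1,1)=1$, and $E(0,1)=E(1,0)=M>1$, so
that $\Gamma=1$. With $r_i=p_i(1)$, the objective is $M(r_1+r_2)-(2M-1)r_1r_2$.
It is stationary at $r_1=r_2=M/(2M-1)\in(0,1)$, where $\Delta=M^2/(2M-1)$. A flow
started there never moves, and this gap tends to $1$ as $M\downarrow1$. Hence the
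condition $\Delta_0<\lambda\Gamma$ does not guarantee convergence to $x^\star$
for any constant $\lambda>1$.

\textbf{The rate.} Let $E(x)=\sum_ix_i$ on $\{0,1\}^n$, let $\rho$ be constant,
and start from equal logit blocks. The blocks obey the same decoupled equation,
so all $p_i(1)$ keep a common value $r$. Then $\Delta=nr$ and
\[
\dot\Delta=-\frac{2nr^2(1-r)^2}{\tau^2}\ge-\frac{2\Delta^2}{\tau^2n},
\qquad\text{whence}\qquad
\Delta(t)\ge\frac{\Delta_0}{1+2\Delta_0t/(\tau^2n)}.
\]
For $\beta=0$, the constant in Eq.~\ref{eq:c} is therefore optimal up to a factor
that tends to $2$ as $\Delta_0/\Gamma\to0$.

\section{Conclusion}

The residual and free-logit objectives have the same landscape because each is a
substitution into the other. The saddle property and the convergence rate both
come from $\sum_xa(x)=0$. Below the second-best energy, $a(x^\star)$ is the only
negative term of this sum, which forces a large gradient. Gradient flow
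therefore converges at rate $O(1/t)$ on the whole region $\Delta<\Gamma$ where
\citet{remap} showed rounding to be exact.

\begin{thebibliography}{9}

\bibitem[Kyrillidis et~al.(2019)]{fouriersat}
A.~Kyrillidis, A.~Shrivastava, M.~Y. Vardi, and Z.~Zhang.
FourierSAT: A Fourier expansion-based algebraic framework for solving hybrid
Boolean constraints. arXiv:1912.01032, 2019.

\bibitem[L\^e-Huu and Paragios(2018)]{lehuu}
D.~K. L\^e-Huu and N.~Paragios.
Continuous relaxation of MAP inference: A nonconvex perspective.
In \emph{CVPR}, 2018.

\bibitem[Levin et~al.(2024)]{levin}
E.~Levin, J.~Kileel, and N.~Boumal.
The effect of smooth parametrizations on nonconvex optimization landscapes.
arXiv:2207.03512, version of March 2024.

\bibitem[Mei et~al.(2020)]{mei2020}
J.~Mei, C.~Xiao, C.~Szepesv\'ari, and D.~Schuurmans.
On the global convergence rates of softmax policy gradient methods.
In \emph{ICML}, 2020. arXiv:2005.06392.

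\bibitem[Mei et~al.(2023)]{mei2023}
J.~Mei, B.~Dai, A.~Agarwal, M.~Ghavamzadeh, C.~Szepesv\'ari, and D.~Schuurmans.
Ordering-based conditions for global convergence of policy gradient methods.
In \emph{NeurIPS}, 2023. arXiv:2504.02130.

\bibitem[Wang et~al.(2024)]{remap}
Y.~Wang, C.~Ying, X.~Luo, and T.~Yu.
\textsc{ReMAP}: Lossless residual neural lifting for scalable MAP inference in
arbitrary-order Markov random fields. arXiv:2411.18954, first posted 2024.
Theorem numbers refer to the version with this title.

\bibitem[Williams(1992)]{williams}
R.~J. Williams.
Simple statistical gradient-following algorithms for connectionist reinforcement
learning. \emph{Machine Learning}, 8:229--256, 1992.

\bibitem[Zhang et~al.(2022)]{zhang}
R.~Zhang, J.~Mei, B.~Dai, D.~Schuurmans, and N.~Li.
On the global convergence rates of decentralized softmax gradient play in Markov
potential games. arXiv:2202.00872, 2022.

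\end{thebibliography}

\appendix

\section{Related work}\label{app:related}

\textbf{Lifts of optimization problems.}
The three theorems, in their original form, are due to \citet{remap}.
\citet{levin} study in general which parameterizations preserve a landscape.
They record that local minima and stationary points pull back under substitution
(Propositions~3.6 and~3.13), and that submersions preserve them in the other
direction (Section~2.6). This covers the substance of
Theorem~\ref{thm:lossless}(ii). Using a section to reverse a submersion is a
standard device; here the section $s_v$ is explicit, global, and affine. Our
dimension count for the Hessian is the classical one behind Sylvester's law of
inertia.

\textbf{Multilinear relaxations.}
\citet{lehuu} prove that the multilinear MAP relaxation is tight.
\citet[Lemma~3]{fouriersat} show, by induction on the number of variables, that
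every critical point of a nonconstant multilinear polynomial is a saddle. The
mean-value property of such polynomials is folklore. We apply it to the numerator
of Eq.~\ref{eq:shift}, whose variables obey no simplex constraint. The rounding
step is the usual method of conditional expectations. That step and the Markov
bound in Lemma~\ref{lem:gap} are argued as in \citet{remap}.

\textbf{Softmax policy gradients.}
For $n=1$, the gradient bound in Lemma~\ref{lem:gap} is the non-uniform
\L{}ojasiewicz inequality of \citet[Lemma~3]{mei2020}, which needs no restriction
on $\Delta$. Their inequality requires a free logit for every action, so it does
not apply to a product distribution on complete assignments. Passing from such an
inequality to a $1/t$ rate is standard, and is done both there and in
\citet{remap}. \citet[Lemma~1]{zhang} treat product policies, but bound the Nash
gap instead of the optimality gap. The closest idea to Eq.~\ref{eq:oneline} is in
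\citet[Lemma~2]{mei2023}, who test a log-linear policy gradient against a fixed
direction and obtain a nonnegative covariance. Their direction must rank all
actions as the reward does. Our direction $e_{x^\star}$ need not do so, because
for $\Delta\le\Gamma$ it suffices that it ranks $x^\star$ first.

Table~\ref{table:compare} lists what each proof uses.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the proofs. In the last row, both proofs also use a
gradient formula, the Markov bound, and the same final integration.}
\label{table:compare}
\begin{tabularx}{\textwidth}{lXX}
\toprule
Result & \citet{remap} & This paper\\
\midrule
Lossless lifting &
Two earlier theorems on the relaxation; invariance under $T$; second-order chain
rule for $\rho\in C^2$; Sylvester's law &
One limit of softmax weights; Eq.~\ref{eq:twoway} in both directions; first-order
expansion of the gradient; a dimension count\\
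\addlinespace
Saddles &
Quotient by the gauge; simplex tangent spaces; expansion over subsets of blocks;
nonzero term of lowest order &
A mean over a cube is zero; a trace is zero\\
\addlinespace
Convergence &
Two-sided comparison of $\Delta$ with the summed marginal errors; perturbation of
each conditional cost; a margin $\kappa/2$; a bound for each block;
Cauchy--Schwarz &
Cauchy--Schwarz and $d(x,x^\star)\ge1$ for $x\ne x^\star$\\
\bottomrule
\end{tabularx}
\end{table}

\section{Proofs of Section~\ref{sec:theory}}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:lossless}}
\begin{proof}
The formulas for $T$ and $T^{-1}$ define mutually inverse $C^1$ maps, and
$L(T^{-1}(z,v))=\ell(z)$ by substitution. This also gives (iii). For the other
parts we use Eq.~\ref{eq:twoway} in both directions.

(i) The functions $L$ and $\ell$ take the same values. As an average of energies,
$\ell\ge E_\star$. If $x^\star$ is any minimizer, then
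$Q_{te_{x^\star}}(x)\propto\exp(-t\,d(x,x^\star)/\tau)$ tends to the point mass at
$x^\star$ as $t\to\infty$, so $\ell(te_{x^\star})\to E_\star$.

(ii) If a $C^1$ function $f$ has one of the three properties at $\varphi(y)$, and
$\varphi$ is $C^1$, then $f\circ\varphi$ has it at $y$, by the chain rule or by
continuity. Take $(f,\varphi)=(\ell,\pi)$ and $(f,\varphi)=(L,s_v)$.

(iv) Put $A=[\,I\;\;J_v\,]$ and $S=\nabla^2\ell(z)$. Since $\nabla\ell(z)=0$ and
$D\pi$ is continuous, Eq.~\ref{eq:chain} gives
\[
\nabla L(w+h)=\bigl(A+o(1)\bigr)^\top\bigl(SAh+o(\|h\|)\bigr)=A^\top SAh+o(\|h\|).
\]
So $\nabla^2L(w)=A^\top SA$, and its upper-left block is $S$. Each of the two
quadratic forms is thus a linear substitution into the other. The number of
positive eigenvalues of a form is the largest dimension of a subspace on which it
is positive definite. A linear substitution $B$ cannot increase this number: if
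$f\circ B$ is positive definite on $W$, then $B$ is injective on $W$ and $f$ is
positive definite on $BW$. Hence the positive counts agree, and likewise the
negative counts. The sizes of the matrices differ by $m$, and so do their
nullities.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:saddle}}
\begin{proof}
Fix $z$ and put $y_{i,b}=\exp(h_{i,b}/\tau)$. By Eq.~\ref{eq:shift},
$\ell(z+h)-\ell(z)$ has the sign of
\[
P(y)=\sum_xa(x)\prod_iy_{i,x_i}.
\]
The monomials are distinct, and some $a(x)$ is nonzero because $E$ is
nonconstant. So $P$ does not vanish identically on any cube
$[1-\epsilon,1+\epsilon]^D$ with $0<\epsilon<1$. Each monomial has mean $1$ over
the cube, so $P$ has mean $\sum_xa(x)=0$ and takes both signs there. Letting
$\epsilon\to0$ proves the first claim for $\ell$.

Coordinate $(i,b)$ of Eq.~\ref{eq:grad} is $p_i(b)(g_i(b)-\ell(z))/\tau$. Since
$p_i(b)>0$ and $\ell(z)$ is the $p_i$-mean of $g_i$, the gradient vanishes exactly
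when each $g_i$ is constant. In that case the numerator of Eq.~\ref{eq:shift} has
no constant or linear term in $h$, so
$\nabla^2\ell(z)=\tau^{-2}\sum_xa(x)e_xe_x^\top$. Its trace is
$n\tau^{-2}\sum_xa(x)=0$, and a nonzero symmetric matrix of trace zero has
eigenvalues of both signs. Parts (ii) and (iv) of Theorem~\ref{thm:lossless} give
the claims for $L$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:gap}}
\begin{proof}
Every $x\ne x^\star$ has $E(x)\ge E_\star+\Gamma$. Averaging gives
$\Delta\ge\Gamma(1-Q_z(x^\star))$, which is the first claim. If
$\Delta\le\Gamma$, then every $x\ne x^\star$ has $a(x)\ge0$, as well as
$d(x,x^\star)\ge1$. Therefore
\begin{equation}
\tau\sqrt n\,\|q\|\;\ge\;-\tau\ip{q}{e_{x^\star}}
\;=\;\sum_xa(x)\,d(x,x^\star)
\;\ge\;\sum_{x\ne x^\star}a(x)
\;=\;-a(x^\star)\;=\;Q_z(x^\star)\,\Delta.
\label{eq:oneline}
\end{equation}
The first step is Cauchy--Schwarz. The equalities use Eqs.~\ref{eq:hamming},
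\ref{eq:center}, and~\ref{eq:grad}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:flow}}
\begin{proof}
Along the flow, $\dot\Delta=-\|\nabla L\|^2\le0$, so $\Delta\le\Delta_0<\Gamma$.
Eq.~\ref{eq:chain} and Lemma~\ref{lem:gap} then give
\begin{equation}
\|\nabla L\|^2\ge(1+\beta)\|q\|^2\ge c\Delta^2.
\label{eq:loj}
\end{equation}
Thus $\frac{d}{dt}(1/\Delta)\ge c$, which integrates to the stated rate. The
total-variation distance equals $1-Q_z(x^\star)\le\Delta/\Gamma$. Finally, no
rounding step increases the conditional mean of $E$, because a minimum over labels
is at most their weighted average. The output has energy at most
$\ell(z)<E_\star+\Gamma$, so it is $x^\star$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:gd}}
\begin{proof}
Integrating the $H$-Lipschitz gradient along a step gives
\[
\Delta_{k+1}\le\Delta_k-\eta\Bigl(1-\frac{\eta H}2\Bigr)\|\nabla L(w_k)\|^2
\le\Delta_k-\frac\eta2\|\nabla L(w_k)\|^2.
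\]
So the gaps do not increase, and Eq.~\ref{eq:loj} holds at every iterate. Hence
\[
\Delta_{k+1}\le\Delta_k\Bigl(1-\frac{\eta c}2\Delta_k\Bigr)
\le\frac{\Delta_k}{1+(\eta c/2)\Delta_k},
\]
that is, $1/\Delta_{k+1}\ge1/\Delta_k+\eta c/2$. Summing over $k$ gives the rate.
The arguments for total variation and rounding used only $\Delta<\Gamma$, so they
apply unchanged.
\end{proof}

\section{Limitations}

Theorem~\ref{thm:lossless} is at bottom a change of variables, and our proof
removes prerequisites and a hypothesis without supplying a new mechanism. The
convergence results remain local. They assume a unique minimizer and say nothing
about reaching the region $\Delta<\Gamma$, which already amounts to solving the
MAP problem. As in the original, they concern exact gradients at a fixed
temperature. We do not revisit the locality result or the experiments of
\citet{remap}.

\end{document}
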